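# The Exact Number of Optimization Subproblems Needed to Solve an Affine Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many solvers for strongly monotone affine variational inequalities (AVIs), including DR-DAQP, repeatedly minimize an auxiliary function over the feasible set. We determine how many such subproblems are needed. The solver may globally minimize any lower semicontinuous function, convex or not, and it is told which constraints are active at each minimizer. Let $\gamma$ be the size of the skew part of the operator relative to its symmetric part. In every dimension $n\ge 2N+2$, the smallest worst-case relative error after $N$ subproblems is exactly
$$\frac{\gamma}{2}\left(\frac{\gamma}{1+\sqrt{1+\gamma^2}}\right)^{N-1}.$$
A Peaceman–Rachford iteration with one fixed Hessian attains this value. Hence adaptive penalties, variable metrics, Bregman steps and active-set Newton corrections cannot improve the worst case, even by a constant factor. In high dimension, neither can randomization or $e^{\sqrt n}$ parallel subproblems per round. For $\gamma\ge1$, every $n\geq 3$ and small $\varepsilon$, accuracy $\varepsilon$ takes $\min\{\gamma,n\}\log(1/\varepsilon)$ subproblems, up to a factor $O(\log n)$.

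## I. Introduction

Variational inequalities describe equilibria that, in general, minimize no natural objective. Strongly monotone AVIs form a basic subclass, which arises for example from linear-quadratic games with shared constraints [2]. Because optimization software is mature, a standard way to solve them is through a sequence of optimization problems over the same feasible set.

A recent example is the DR-DAQP solver of Arnström, Benenati and Belgioioso [1]. It solves a convex quadratic program (QP) in each Douglas–Rachford iteration, and it uses the active set of that QP to attempt Newton corrections. Its authors prove finite termination under nondegeneracy assumptions. They also observe that the solve time grows with the asymmetry of the operator, and they propose adaptive regularization as future work.

This raises a question about the whole approach. A symmetric AVI is a single QP. How many subproblems does an asymmetric AVI require, if they are chosen in the best possible way?

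### Related work on subproblem methods and lower bounds

Three lines of work bear on this question. The first concerns *reductions to optimization*. These include symmetrization and cost approximation [3], [4], operator splitting [5], mirror-prox [6], and methods based on linear minimization [7]. The Peaceman–Rachford iteration for monotone operators is due to Lions and Mercier [8], and the contraction factor that we use follows from Giselsson [9]. Our upper bound adds only the choice of the first and last steps, which gives the exact constant.

The second concerns *lower bounds for first-order and proximal oracles*. Nemirovsky [10] treats linear equations accessed through matrix-vector products. The closest result to ours is that of Zhang, Hong and Zhang [11]. They obtain the same geometric factor for bilinear saddle-point problems, with Euclidean proximal steps and a coupling matrix accessed through products. Euclidean proximal, resolvent and projection oracles are studied in [12]–[14]. These models do not cover a solver that knows the whole operator, chooses arbitrary Hessians, or reads active constraints. We borrow from this literature the use of adaptively rotated chains [10] and of random frames [12], [15].

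The third concerns *lower bounds for optimization oracles with restricted objectives*, such as linear functions [16] or best responses [17]. To our knowledge, no earlier lower bound for AVIs allows an arbitrary objective.

### Contributions

We prove three main results.

1. We find the exact minimax error after $N$ arbitrary subproblems with active-set feedback (Theorem 1). It follows that any positive asymmetry raises the worst-case cost of an *exact* solution from one subproblem to one subproblem per constraint (Corollary 1).
2. We show that the same value holds for randomized and massively parallel methods as $n\to\infty$ (Theorem 2). The main tool is a concentration inequality for the minimizer of an arbitrary function over a randomly cut set.
3. We determine the complexity in fixed dimension, at arbitrarily high accuracy, up to a factor $O(\log n)$ (Theorem 3).

## II. Problem Formulation

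### A. Affine variational inequalities

Let $\mathcal X=\{x\in\mathbb R^n: Ax\le b\}$ be a nonempty polytope. We seek $x^*\in\mathcal X$ with
$$\langle Hx^*+f,\;x-x^*\rangle\ge0\qquad\forall x\in\mathcal X.\tag{1}$$
Write $H_s=\frac12(H+H^\top)$ and $H_a=\frac12(H-H^\top)$. Unmarked norms are Euclidean or spectral, and $\|x\|_{H_s}^2=x^\top H_sx$.

**Assumption 1.** $H_s\succ0$ and $\|H_s^{-1/2}H_aH_s^{-1/2}\|\le\gamma$, where $\gamma>0$.

The solution $x^*$ then exists and is unique [2, Thm. 2.3.3]. Set
$$\sigma=\sqrt{1+\gamma^2},\qquad q=\frac{\gamma}{1+\sigma}.$$
These numbers satisfy
$$1+\gamma q=\sigma,\qquad \gamma-q=\sigma q,\qquad q^2=\frac{\sigma-1}{\sigma+1},\qquad \log\frac1q=\operatorname{arsinh}\frac1\gamma.\tag{2}$$
We measure errors relative to the distance between the unconstrained solution and the feasible set:
$$x^{\mathrm u}=-H^{-1}f,\qquad R=\min_{x\in\mathcal X}\|x-x^{\mathrm u}\|_{H_s}.$$
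Both $R$ and Assumption 1 are invariant under linear changes of variables.

### B. Subproblem methods

A method knows $H$, $f$ and a bounding box $\mathcal B$, whose inequalities are among the rows of $Ax\le b$. The remaining $m$ rows are *hidden*, and the method learns about them only through queries. All other computation is free.

**Definition 1 (Query).** A query is a lower semicontinuous function $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. Its answer is a global minimizer $x$ of $\varphi$ over $\mathcal X$, together with every $(i,A_i,b_i)$ such that $A_ix=b_i$.

Ties are broken lexicographically. That is, points are ordered by the key $(\varphi(x),x_1,\dots,x_n)$. Every nonempty compact set $\mathcal Y$ has a least point $\operatorname{sel}_\varphi(\mathcal Y)$, and for compact sets
$$\operatorname{sel}_\varphi(\mathcal Z)\in\mathcal Y\subseteq\mathcal Z\quad\Longrightarrow\quad\operatorname{sel}_\varphi(\mathcal Y)=\operatorname{sel}_\varphi(\mathcal Z).\tag{3}$$

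Queries include linear programs, QPs with any Hessian, Bregman projections, feasibility tests, and nonconvex mixed-integer programs over $\mathcal X$. Linear systems built from reported rows, such as the KKT systems in [1], cost nothing.

**Definition 2 (Minimax error).** The number $\varepsilon_N(\gamma,n)$ is the infimum of all $\varepsilon$ for which some deterministic method with $N$ queries returns a point $\hat x$ with
$$\|\hat x-x^*\|_{H_s}\le\varepsilon R$$
on every $n$-dimensional instance satisfying Assumption 1. The point $\hat x$ need not be feasible.

This quantity is nondecreasing in $\gamma$. It is also nondecreasing in $n$, because the box can fix additional coordinates at zero.

**Remark 1 (Scope).** The model counts subproblems posed over $\mathcal X$. It does not cover methods that read all rows of $A$, such as pivoting or the lifted QP of [18]. It also does not count a subproblem over several copies of $\mathcal X$ as one query.

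## III. An Optimal Subproblem Method

### A. Peaceman–Rachford splitting for AVIs

Algorithm 1 is the Peaceman–Rachford iteration in the metric $\sigma H_s$. All of its QPs have the same Hessian and constraints, so factorizations and warm starts can be reused as in [1]. It ignores the reported active sets.

> **Algorithm 1** (input: $H$, $f$, $\gamma$, $N$)
>
> 1. Set $x_1\leftarrow\arg\min_{x\in\mathcal X}\|x-x^{\mathrm u}\|_{H_s}$ and $y_1\leftarrow H_s(x^{\mathrm u}-x_1)$.
> 2. For $k=1,\dots,N-1$:
>    - $z_{k+1}\leftarrow x_k+(\sigma H_s)^{-1}y_k-2(\sigma H_s+H)^{-1}(Hx_k+f+y_k)$
>    - $x_{k+1}\leftarrow\arg\min_{x\in\mathcal X}\|x-z_{k+1}\|_{H_s}$
>    - $y_{k+1}\leftarrow\sigma H_s(z_{k+1}-x_{k+1})$
> 3. Return $\hat x=x_N-\frac12H_s^{-1}(Hx_N+f+y_N)$.

### B. Complexity analysis

We state the results here and prove them in the appendix.

**Theorem 1 (Exact complexity).** Let $\gamma>0$ and $N\ge1$. In every dimension, Algorithm 1 satisfies $\|\hat x-x^*\|_{H_s}\le\frac\gamma2q^{N-1}R$. Moreover,
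$$\varepsilon_N(\gamma,n)=\frac\gamma2\,q^{N-1}\qquad\text{for all }n\ge2N+2.$$
The lower bound holds already for instances with $N+1$ hidden rows.

In high dimension, relative accuracy $\varepsilon\le\gamma/2$ therefore takes exactly
$$1+\left\lceil\frac{\log(\gamma/2\varepsilon)}{\operatorname{arsinh}(1/\gamma)}\right\rceil$$
subproblems. For $\varepsilon=10^{-6}$ and $\gamma=0.1,\ 1,\ 10$, this number is $5,\ 16,\ 156$.

**Corollary 1 (Exact solutions).** Let $\gamma>0$, $m\ge2$ and $n\ge2m$. A deterministic method that computes $x^*$ on all instances with $m$ hidden rows needs $m$ queries in the worst case, and $m$ queries suffice.

We next allow the method to be randomized, with measurable rules, and to submit many queries at once.

**Theorem 2 (Randomized and parallel methods).** Fix $\gamma>0$, $N\ge1$ and $\theta\in(0,1)$. For every large even $n$, there are $H,f,\mathcal B$ satisfying Assumption 1 and a distribution of $N+1$ hidden rows with the following property. For every randomized method that uses $N$ rounds of at most $e^{\sqrt n}$ simultaneous queries,
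$$\mathbb P\left(R=1\ \text{ and }\ \|\hat x-x^*\|_{H_s}\ge\theta^{N+1}\,\frac\gamma2\,q^{N-1}\right)\ge1-o(1).$$
The term $o(1)$ tends to zero as $n\to\infty$, uniformly over methods.

In these results the dimension grows with $N$. The last theorem removes this restriction.

**Theorem 3 (Fixed dimension).** There are absolute constants $c,C>0$ with the following property. For $\gamma\ge1$, $n\ge3$ and $0<\varepsilon\le(2\gamma)^{-C}$, the least $N$ with $\varepsilon_N(\gamma,n)\le\varepsilon$ satisfies
$$c\min\Big\{\gamma,\frac n{\log n}\Big\}\log\frac1\varepsilon\ \le\ N\ \le\ C\min\{\gamma,n\}\log\frac1\varepsilon.$$

The upper bound in terms of $n$ is a standard cutting-plane argument; see [19], [20]. The lower bound shows that, even in $\mathbb R^3$, no deterministic subproblem method converges superlinearly uniformly over polytopes.

## IV. Worst-Case Instances

All three lower bounds use the operator
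$$M=I+\gamma J,\qquad J=\begin{bmatrix}0&-I_d\\ I_d&0\end{bmatrix}$$
on $\mathbb R^{2d}$. It is the pseudo-gradient of a two-player zero-sum quadratic game.

For a vector $w$, write $w'=J^\top w$. Then
$$Mw=w-\gamma w',\qquad Mw'=w'+\gamma w.$$
A *frame* is a sequence $w_1,w_2,\dots$ such that $w_1,w_1',w_2,w_2',\dots$ are orthonormal. Let $E_k=\operatorname{span}\{w_j,w_j':j\le k\}$, with $E_0=\{0\}$. Both $E_k$ and $E_k^\perp$ are invariant under $J$, so any unit vector in $E_k^\perp$ can serve as $w_{k+1}$.

Fix $N\le d$ and $\theta\in(0,1)$. Define
$$u_1=1,\quad v_1=\frac\gamma2,\qquad u_j=\frac{\gamma\,\theta^{j-1}q^{j-2}}{2\sqrt\sigma},\quad v_j=qu_j\quad(j\ge2),$$
$$\lambda_j=u_j+\gamma v_j,\qquad\nu_j=\gamma u_j-v_j,\qquad\rho_j=\frac\gamma2(\theta q)^{j-1}.$$
By (2), $\lambda_j=\sigma u_j$ and $\nu_j=\sigma v_j$ for $j\ge2$. All these numbers are therefore positive, and
$$\nu_jv_j=\rho_j^2\quad(j\ge1),\qquad\lambda_ju_j=\theta^2\rho_{j-1}^2\quad(j\ge2).\tag{4}$$

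Given a frame and a vector $h\in E_N^\perp$, set $\bar x=\sum_{j=1}^N(u_jw_j+v_jw_j')$ and
$$\begin{aligned}
g_1(x)&=\lambda_1\big(1-\langle w_1,x\rangle\big),\\
g_j(x)&=\nu_{j-1}\langle w_{j-1}',x\rangle-\lambda_j\langle w_j,x\rangle-(1-\theta^2)\rho_{j-1}^2\qquad(2\le j\le N),\\
g_{N+1}(x)&=\nu_N\langle w_N',x\rangle-\langle Mh,x\rangle-\big(\rho_N^2-\|h\|^2\big).
\end{aligned}\tag{5}$$
The feasible set is
$$\mathcal X(h)=\{x\in\mathcal B: g_j(x)\le0,\ j=1,\dots,N+1\}.$$

**Lemma 1.** All $g_j$ vanish at $\bar x+h$, and for every $x$,
$$\langle M(\bar x+h),\,x-\bar x-h\rangle=-\sum_{j=1}^{N+1}g_j(x).\tag{6}$$
Suppose that $\|h\|<\rho_N$ and that $\mathcal B$ contains $w_1$ and $\bar x+h$. Then the AVI on $\mathcal X(h)$ with $H=M$ and $f=0$ has $x^*=\bar x+h$ and $R=1$.

The gradients of the $g_j$ are mutually orthogonal, and by (6) their multipliers all equal one. When the box is inactive, these instances thus satisfy both nondegeneracy assumptions of [1].

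The lower bounds rest on the following mechanism. The $k$th answer can have a large component along $w_k$. To activate row $k+1$, it needs a component along $w_k'$ or $w_{k+1}$. The AVI solution acquires such components through the skew part of $M$. We show that no choice of objective can force a minimizer to acquire them.

## V. Conclusion

We determined the exact worst-case cost of reducing a strongly monotone AVI to optimization over its feasible set. In high dimension this cost depends only on the asymmetry and the accuracy, and QPs with a single Hessian are as powerful as arbitrary global optimization. The practical gains from active-set corrections must therefore come from favorable instances or from small problem size.

Two questions remain open. One is whether the factor $\log n$ in Theorem 3 can be removed. The other is whether the lower bound of that theorem extends to randomized methods.

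## VI. Appendix

We begin with the proof of Lemma 1 and an auxiliary lemma.

*Proof of Lemma 1.* By (4), for $2\le j\le N$,
$$g_j(x)=\nu_{j-1}\langle w_{j-1}',x-\bar x\rangle-\lambda_j\langle w_j,x-\bar x\rangle.$$
Also $g_1(x)=-\lambda_1\langle w_1,x-\bar x\rangle$. These functions vanish at $\bar x+h$. So does $g_{N+1}$, because $Mh\in E_N^\perp$ and $\langle Mh,h\rangle=\|h\|^2$.

Both sides of (6) are thus affine functions that vanish at $\bar x+h$. Their gradients agree, since $M\bar x=\sum_{j=1}^N(\lambda_jw_j-\nu_jw_j')$. This proves (6).

Under the additional hypotheses, $\bar x+h$ is feasible and (6) gives (1). Every feasible $x$ has $\langle w_1,x\rangle\ge1$, and $w_1$ is feasible by (5). Hence $R=1$. ∎

The next lemma has an extra coordinate $t$, which is needed only for Theorem 3.

**Lemma 2 (Resisting oracle).** Let $N\le d$. Let $\mathcal P\subset\mathbb R^{2d}\times[0,\infty)$ be a polytope, given by a list of rows, that contains $(w,0)$ for every unit vector $w$. Write
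$$\mathcal P_k=\{(x,t)\in\mathcal P: 2Ng_j(x)\le t\ \text{ for } j\le k\}.$$
For any $N$ adaptively chosen queries, one can choose a frame $w_1,\dots,w_N$ and answers $p_k=(x_k,t_k)$ such that:

1. $p_k\in\mathcal P_N$, $x_k\in E_N$ and $\langle w_N',x_k\rangle=0$ for all $k$.
2. The answers, including their lists of active rows, are correct for every polytope obtained from $\mathcal P_N$ by appending rows that hold strictly at $p_1,\dots,p_N$.

*Proof.* Suppose that $w_1,\dots,w_{k-1}$ have been chosen and that the $k$th query is $\varphi$. Let $\Pi$ be the orthogonal projection onto $E_{k-1}^\perp$. Define $\hat g_k$ by replacing $\langle w_k,x\rangle$ with $\|\Pi x\|$ in the formula for $g_k$. This function does not depend on $w_k$, and $\hat g_k\le g_k$ for every admissible $w_k$.

Consider the compact, generally nonconvex set
$$\mathcal U=\{(x,t)\in\mathcal P_{k-1}:2N\hat g_k(x)\le t\}.$$
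However the frame is completed, $\mathcal U$ contains $\mathcal P_N$, which contains $(w_1,0)$. We may therefore set
$$p_k=\operatorname{sel}_\varphi(\mathcal U),\qquad w_k=\Pi x_k/\|\Pi x_k\|.$$
If $\Pi x_k=0$, we take any unit vector $w_k\in E_{k-1}^\perp$. We answer with $p_k$ and the rows of $\mathcal P_k$ that are active there.

By construction, $g_k(x_k)=\hat g_k(x_k)$, so $p_k\in\mathcal P_k$. Moreover, $x_k\in E_{k-1}+\mathbb Rw_k$. Hence $x_k$ is orthogonal to $w_k'$ and to all later $w_j,w_j'$. By (5),
$$g_j(x_k)=-(1-\theta^2)\rho_{j-1}^2<0\qquad(k<j\le N).$$
Since $t_k\ge0$, all later rows hold strictly at $p_k$. This proves the first claim.

A polytope $\mathcal X$ as in the second claim satisfies $p_k\in\mathcal X\subseteq\mathcal U$. By (3), $p_k=\operatorname{sel}_\varphi(\mathcal X)$, and its active rows are those reported. ∎

The proof uses only the fact that nonempty compact sets have least points. The lemma therefore remains valid after an invertible affine change of coordinates.

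### a) Proof of Theorem 1

*Upper bound.* After the change of variables $x\mapsto H_s^{1/2}x$, we may assume that $H=I+H_a$ with $\|H_a\|\le\gamma$. Let $\Pi_{\mathcal X}$ be the Euclidean projection onto $\mathcal X$, and define
$$T(z)=(\sigma I+H)^{-1}\big((\sigma I-H)(2\Pi_{\mathcal X}z-z)-2f\big).$$
The map $2\Pi_{\mathcal X}-I$ is nonexpansive. The matrix $H$ is normal, with eigenvalues $1+i\omega$ where $|\omega|\le\gamma$, and
$$\frac{(\sigma-1)^2+\omega^2}{(\sigma+1)^2+\omega^2}\le\frac{(\sigma-1)^2+\gamma^2}{(\sigma+1)^2+\gamma^2}=q^2.$$
Thus $T$ is a $q$-contraction. With $x=\Pi_{\mathcal X}z$ and $y=\sigma(z-x)$, a direct calculation gives
$$T(z)-z=-2(\sigma I+H)^{-1}(Hx+f+y).\tag{7}$$

Put $z_1=x_1+y_1/\sigma$ and $r_k=Hx_k+f+y_k$. Each $y_k$ lies in the normal cone of $\mathcal X$ at $x_k$. In particular $x_1=\Pi_{\mathcal X}z_1$, and (7) shows that $z_{k+1}=T(z_k)$ for all $k$. Contraction and (7) then give
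$$\|(\sigma I+H)^{-1}r_N\|\le q^{N-1}\|(\sigma I+H)^{-1}r_1\|.$$
Here $r_1=H_a(x_1-x^{\mathrm u})$ and $\|x_1-x^{\mathrm u}\|=R$. Normality also gives
$$\|\sigma I+H\|\le\sqrt{(\sigma+1)^2+\gamma^2},\qquad\|(\sigma I+H)^{-1}H_a\|\le\frac{\gamma}{\sqrt{(\sigma+1)^2+\gamma^2}}.$$
Therefore $\|r_N\|\le\gamma q^{N-1}R$.

The vector $-Hx^*-f$ lies in the normal cone at $x^*$. Monotonicity of the normal cone yields $\langle r_N,x_N-x^*\rangle\ge\|x_N-x^*\|^2$. Completing the square,
$$\big\|x_N-\tfrac12r_N-x^*\big\|\le\tfrac12\|r_N\|\le\tfrac\gamma2q^{N-1}R.$$

*Lower bound.* It suffices to treat $n=2d$ with $d=N+1$. Take $H=M$ and $f=0$. Let $\mathcal B$ contain the ball of radius $\|\bar x\|+\rho_N$ about the origin. This radius exceeds one and does not depend on the frame.

Run the method against Lemma 2 with $\mathcal P=\mathcal B\times\{0\}$, which we identify with $\mathcal B$. Then choose a unit vector $w_{N+1}\in E_N^\perp$ and put $h_\pm=\pm\theta\rho_Nw_{N+1}$. For either sign, every answer satisfies
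$$g_{N+1}(x_k)=-(1-\theta^2)\rho_N^2<0.$$
The answers are thus correct for both $\mathcal X(h_+)$ and $\mathcal X(h_-)$, and the method returns the same point on both.

By Lemma 1, both instances have $R=1$, and their solutions are $2\theta\rho_N$ apart. On one of them the error is at least $\theta\rho_N=\theta^N\frac\gamma2q^{N-1}$. Letting $\theta\uparrow1$ completes the proof. ∎

### b) Proof of Corollary 1

Necessity is Theorem 1 with $N=m-1$.

For sufficiency, solve the AVI defined by the rows known so far, obtaining $\tilde x$, and query $\|x-\tilde x\|^2$. If the answer $x$ equals $\tilde x$, then $\tilde x$ is feasible and solves (1). Otherwise, $\tilde x-x$ is a nonzero nonnegative combination of the normals active at $x$. One of the reported rows is then violated by $\tilde x$, so it is new. After $m$ repetitions, either the method has stopped or all rows are known. ∎

### c) Proof of Theorem 2

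We use two standard facts about the uniform measure on the unit sphere of a $p$-dimensional subspace [21]. There is an absolute constant $c_0>0$ such that, for all $\delta>0$:

- **(C1)** For every fixed $x$, $\ \mathbb P(|\langle w,x\rangle|>\delta\|x\|)\le2e^{-c_0p\delta^2}$.
- **(C2)** Two Borel sets at distance at least $\delta$ cannot both have measure at least $2e^{-c_0p\delta^2}$.

Fact (C1) controls the frame vectors on which an answer does not depend. It does not control $w_k'$ in round $k$, because $w_k'$ is a function of $w_k$ and the answer depends on $w_k$. The following lemma handles this case.

**Lemma 3 (Minimizers over a random cut).** Let $V\subseteq\mathbb R^n$ be a $J$-invariant subspace of dimension $p\ge2$. Let $\mathcal Y$ be a compact subset of the ball of radius $D$ about the origin, let $\ell$ be a continuous function, and let $\varphi$ be a query. For a unit vector $w\in V$, put
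$$\mathcal Y(w)=\{x\in\mathcal Y:\langle w,x\rangle\ge\ell(x)\},\qquad x(w)=\operatorname{sel}_\varphi(\mathcal Y(w)).$$
If $w$ is uniform and $0<\tau\le D$, then
$$\mathbb P\big(\mathcal Y(w)\neq\emptyset,\ |\langle w',x(w)\rangle|>\tau\big)\le(8n+12)\exp\!\Big(-\frac{c_0\,p\,\tau^4}{9D^4}\Big).$$

*Proof.* Let $\kappa(w)=(\varphi(x(w)),x(w))$ be the key of the minimizer, with components $\kappa_0,\dots,\kappa_n$. If $\mathcal Y(w)$ is empty, set all components to $+\infty$. The map $\kappa$ is Borel, by repeated use of the measurability of minima and minimizing sets [22, Thm. 14.37].

Fix a sign, and let $\mathcal A$ be the set of $w$ with $\mathcal Y(w)\ne\emptyset$ and $\pm\langle w',x(w)\rangle>\tau$. Put
$$a=\tau/D,\qquad\delta=a^2/3,\qquad\beta=2e^{-c_0p\delta^2},\qquad Qw=w\cos a\pm w'\sin a.$$
The map $Q$ is an isometry of $V$.

*Step 1: a small rotation keeps the minimizer feasible.* Let $w\in\mathcal A$, and let $\hat w\in V$ be a unit vector with $\|\hat w-Qw\|\le\delta$. Since $a\le1$,
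$$\langle\hat w-w,x(w)\rangle\ge\tau\sin a-D(1-\cos a)-D\delta\ge Da^2\big(\tfrac56-\tfrac12-\tfrac13\big)=0.$$
Hence $x(w)\in\mathcal Y(\hat w)$, and so
$$\kappa(\hat w)\le_{\rm lex}\kappa(w).\tag{8}$$

*Step 2: monotone functions of the key are nearly constant on $\mathcal A$.* Let $\psi(w)\in[-\infty,\infty]$ be a Borel function that is nondecreasing in the key $\kappa(w)$. We claim that there is an $s$ with
$$\mathbb P(\mathcal A\cap\{\psi\ne s\})\le2\beta.$$
This is clear if $\mathbb P(\mathcal A)<\beta$. Otherwise, let $s\in[-\infty,\infty]$ be the least value for which $\mathcal S=\mathcal A\cap\{\psi\le s\}$ has measure at least $\beta$. Then $\mathbb P(\mathcal A\cap\{\psi<s\})\le\beta$. By (8), the set $\{\psi>s\}$ is at distance at least $\delta$ from $Q\mathcal S$. By (C2), it has measure less than $\beta$. This proves the claim.

*Step 3: the minimizer is nearly constant on $\mathcal A$.* Apply Step 2 to $\psi_0=\kappa_0$ to obtain $s_0$. Given $s_0,\dots,s_{i-1}$, compare $(\kappa_0,\dots,\kappa_{i-1})$ lexicographically with $(s_0,\dots,s_{i-1})$. Define $\psi_i$ to be $-\infty$ if it is smaller, $\kappa_i$ if it is equal, and $+\infty$ if it is larger. This function is nondecreasing in the key, so Step 2 provides a value $s_i$.

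Remove from $\mathcal A$ the $n+1$ exceptional sets, which have total measure at most $2(n+1)\beta$. On the remainder, induction on $i$ shows that $\kappa_i=s_i$ for all $i$. There $x(w)$ equals one fixed point $x_0\in\mathcal Y$, and $|\langle w',x_0\rangle|>\tau$. Since $w'$ is uniform, (C1) shows that the remainder has measure at most $\beta$.

Thus $\mathbb P(\mathcal A)\le(2n+3)\beta$. Adding the two signs proves the lemma. ∎

We now prove the theorem. Take $H=M$, $f=0$ and $\mathcal B=[-n^{-2/5},n^{-2/5}]^n$. The box lies in the ball of radius $D=n^{1/10}$. For $j=1,\dots,N+1$, draw $w_j$ uniformly from the unit sphere of $E_{j-1}^\perp$. The instance is $\mathcal X(h)$ with $h=\theta\rho_Nw_{N+1}$.

By (C1), with probability $1-o(1)$, every coordinate of every $w_j$ and $w_j'$ is at most $n^{-9/20}$ in absolute value. For large $n$, the box then contains $w_1$ and $\bar x+h$. Lemma 1 gives $R=1$ and $x^*=\bar x+h$. In the remaining event, we may replace the instance by any feasible one.

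Choose $\tau>0$, independent of $n$, so small that $1-\tau^2\ge\theta^2$ and
$$(\nu_{j-1}+\lambda_j)\tau<(1-\theta^2)\rho_{j-1}^2\quad(2\le j\le N),\qquad\big(\nu_N+(1+\gamma)\rho_N\big)\tau<(1-\theta^2)\rho_N^2.\tag{9}$$

Condition on the random seed of the method. Consider a *reference run* in which round $k$ is answered using the polytope
$$\mathcal X_k=\{x\in\mathcal B:g_1(x),\dots,g_k(x)\le0\}.$$
The reference run stops with output $0$ if this set is empty. Its queries in round $k$ depend only on $w_1,\dots,w_{k-1}$, and their answers depend only on $w_1,\dots,w_k$.

We claim that, with probability $1-o(1)$, every reference answer $x$ in every round $k$ satisfies
$$|\langle w_j,x\rangle|\le\tau\quad(j>k),\qquad|\langle w_j',x\rangle|\le\tau\quad(j\ge k).\tag{10}$$
For $j>k$, condition on $w_1,\dots,w_{j-1}$ and apply (C1). For $w_k'$, condition on $w_1,\dots,w_{k-1}$ and apply Lemma 3 with $V=E_{k-1}^\perp$ and $\mathcal Y=\mathcal X_{k-1}$. This is possible because $g_k(x)\le0$ has the form $\langle w_k,x\rangle\ge\ell(x)$, with $\ell$ independent of $w_k$. Each query fails with probability at most $O(n)\exp(-\Omega(n^{3/5}))$. A union bound over $Ne^{\sqrt n}$ queries proves the claim.

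By (5), (9) and (10), each reference answer $x$ in round $k$ has $g_j(x)<0$ for all $j>k$. By (3), it is also the correct answer for $\mathcal X(h)\subseteq\mathcal X_k$, with the same active rows. By induction on $k$, the actual and reference runs coincide.

The reference output $\hat x$ depends only on $w_1,\dots,w_N$. By (C1), with probability $1-o(1)$ we have $|\langle w_{N+1},\hat x-\bar x\rangle|\le\tau\|\hat x-\bar x\|$. In that case
$$\|\hat x-\bar x-h\|^2\ge\|\hat x-\bar x\|^2-2\tau\|\hat x-\bar x\|\|h\|+\|h\|^2\ge(1-\tau^2)\|h\|^2\ge\theta^4\rho_N^2.$$
Finally, $\theta^2\rho_N=\theta^{N+1}\frac\gamma2q^{N-1}$. ∎

### d) Proof of Theorem 3

*Upper bound.* For $\gamma\ge1$, both $\log(1/q)$ and $1-q$ are of order $1/\gamma$. Algorithm 1 therefore needs $O(\gamma\log(\gamma/\varepsilon))$ queries.

For the bound in terms of $n$, normalize $H_s=I$ and use the contraction $T$ from the proof of Theorem 1. By (7), its fixed point $z^*$ satisfies $\Pi_{\mathcal X}z^*=x^*$. One query gives $R$ and $z_1$, and we may assume $R>0$. Since $\|T(z_1)-z_1\|\le2R$, we have $\|z_1-z^*\|\le2R/(1-q)$.

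For any $z$, the vector $s=z-T(z)$ costs one query and satisfies
$$\langle s,z-z^*\rangle\ge(1-q)\|z-z^*\|^2,\qquad(1-q)\|z-z^*\|\le\|s\|\le2\|z-z^*\|.$$
If $\|s\|\le(1-q)\varepsilon R$, then $\Pi_{\mathcal X}z$ has error at most $\varepsilon R$, and we stop. Otherwise, the halfspace $\{y:\langle s,z-y\rangle\ge0\}$ contains the ball of radius $(1-q)^2\varepsilon R/4$ about $z^*$.

Start from the ball of radius $4R/(1-q)$ about $z_1$, and repeatedly make this cut at the centroid. By Grünbaum's inequality [23], each cut retains at most a fraction $1-1/e$ of the volume. The small ball about $z^*$ is never cut, so the process stops after $O(n\log(\gamma/\varepsilon))$ queries. In the stated range, $\log(\gamma/\varepsilon)=O(\log(1/\varepsilon))$.

*Lower bound.* For an integer $d\ge1$, put $\gamma_d=d/\log_2(2d)\in[1,d]$. We will show that, for an absolute constant $C_1$,
$$\varepsilon_{kd}(\gamma_d,2d+1)\ge(2d)^{-C_1k}\qquad\text{for all }k\ge1.\tag{11}$$

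This implies the theorem. Indeed, take the largest $d$ with $2d+1\le n$ and $\gamma_d\le\gamma$. Then $\gamma_d=\Omega(\min\{\gamma,n/\log n\})$ and $2d\le(2\gamma)^3$. If $\varepsilon\le(2\gamma)^{-6C_1}$, the right side of (11) exceeds $\varepsilon$ for some $k\ge\log(1/\varepsilon)/(2C_1\log2d)$. Hence $N>kd=\Omega(\gamma_d\log(1/\varepsilon))$.

To prove (11), we apply Lemma 2 repeatedly at decreasing scales.

*Step 1: constants.* Use the construction of Section IV with $N=d$, $\gamma=\gamma_d$ and $\theta=1-1/(2d)$. Then $\theta^d\ge\frac12$, and (2) gives $q^d\ge e^{-d/\gamma_d}\ge(2d)^{-2}$. Hence there is a number $L=(2d)^{O(1)}$, independent of the frame, that bounds
$$\sqrt{2d},\quad\|M\|,\quad\|\bar x\|,\quad\rho_d,\quad1/\rho_d,$$
as well as the gradient norm and the absolute constant term of each function $2d\,g_j$, $j\le d$. Put
$$\delta=\frac1{13L^5},\qquad r=\frac{\delta}{8L^3},\qquad\mathcal K=\{(x,t):\|x\|\le2L,\ |t|\le4L^2\}.$$

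*Step 2: a scaling symmetry.* For $c=(y,s)$ and $p=(x,t)$ in $\mathbb R^{2d}\times\mathbb R$, and for $\alpha>0$, define
$$\Gamma_c(p)=t-s+\langle My,x-y\rangle,\qquad\Phi_{c,\alpha}(p)=\big(y+\alpha x,\ s-\alpha\langle My,x\rangle+\alpha^2t\big).$$
Each $\Phi=\Phi_{c,\alpha}$ is an affine bijection. Substitution shows that
$$\Gamma_{\Phi(\tilde c)}(\Phi(p))=\alpha^2\,\Gamma_{\tilde c}(p),\qquad\Phi\circ\Phi_{\tilde c,\tilde\alpha}=\Phi_{\Phi(\tilde c),\,\alpha\tilde\alpha}.\tag{12}$$

A row $t\ge\langle a,x\rangle+b$ is the same as $\Gamma_c\ge0$ with $c=(-M^{-1}a,\ b-\|M^{-1}a\|^2)$. Since $\|M^{-1}\|\le1$, this point $c$ lies in $\mathcal K$ whenever $\|a\|\le L$ and $|b|\le2L$.

*Step 3: the invariant.* We answer the queries in stages of length $d$. After $i$ stages, we maintain a polytope $\mathcal P$ and a map $\Phi$ of the above form, with scale $\alpha=r^i$, such that:

- **(a)** $\Phi(\mathcal K)\subseteq\mathcal K\cap\mathcal P$.
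- **(b)** $\Gamma_c(p)>0$ for all $c\in\Phi(\mathcal K)$ and all answers $p$ given so far.
- **(c)** These answers are correct for every polytope obtained from $\mathcal P$ by appending rows that hold strictly at all of them.

Initially, $\mathcal P$ is a box containing $\mathcal K$, and $\Phi$ is the identity.

*Step 4: one stage.* We work in the coordinates given by $\Phi$, which preserve the sign of $\Gamma$ by (12). In these coordinates, $\mathcal K\subseteq\mathcal P$, and (b) holds for all $c\in\mathcal K$.

First append the rows $t\ge0$ and $t\ge\pm x_l-2L$ for $l=1,\dots,2d$. Then answer $d$ queries by Lemma 2, which appends the rows $t\ge2d\,g_j(x)$ for $j\le d$. By Step 2 and (b), all new rows hold strictly at all older answers. Together with Lemma 2, this preserves (c).

Let $\bar c=(\bar x,\rho_d^2/2)$, and let $\mathcal O$ be the closed ball of radius $\delta$ about $\bar c$. Then $\mathcal O\subseteq\mathcal K$. Since $g_j(\bar x)=0$, every $(y,s)\in\mathcal O$ satisfies
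$$2d\,g_j(y)\le L\delta\le\frac1{2L^2}-\delta\le s,\qquad\|y\|\le2L.$$
Thus $\mathcal O$ lies in the new polytope.

Now let $p=(x,t)$ be an answer from this stage. It satisfies $\langle w_d',x\rangle=0$ and $\sum_{j\le d}g_j(x)\le t/2$. Identity (6) with $h=0$ gives
$$\Gamma_{\bar c}(p)=t+\frac{\rho_d^2}2-\sum_{j=1}^dg_j(x)\ge\frac{t+\rho_d^2}{2}\ge\frac{t+1}{2L^2}.$$
The appended rows also give $\|x\|\le L(t+2L)\le2L^2(t+1)$. Hence, for $c\in\mathcal O$,
$$|\Gamma_c(p)-\Gamma_{\bar c}(p)|\le\delta\,(2+2L+L\|x\|)\le6L^3\delta\,(t+1)<\frac{t+1}{2L^2}.$$
So $\Gamma_c(p)>0$ for all $c\in\mathcal O$. The same holds for older answers, because $\mathcal O\subseteq\mathcal K$.

Finally, every point of $\Phi_{\bar c,r}(\mathcal K)$ lies within distance $8L^3r=\delta$ of $\bar c$. Replacing $\Phi$ by $\Phi\circ\Phi_{\bar c,r}$ therefore restores (a) and (b).

*Step 5: two indistinguishable AVIs.* The operator, which is fixed before the first query, is
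$$H=\operatorname{diag}(M,\eta),\qquad f=(0,1),\qquad\eta=\frac{r^{2k}}{72L^6}.$$
It satisfies Assumption 1 with $\gamma=\gamma_d$.

After $k$ stages, choose a unit vector $w\in\mathbb R^{2d}$ and set
$$c_\pm=\Phi(\pm w,0),\qquad\mathcal X_\pm=\{p\in\mathcal P:\Gamma_{c_\pm}(p)\ge0\}.$$
By (b) and (c), all $kd$ answers are correct for both polytopes.

Write $\Phi(0)=(y_0,s_0)$. This point lies in $\mathcal K$, so $\|My_0\|\le2L^2$. The map $\Phi^{-1}$ sends a displacement $(\Delta x,\Delta t)$ to
$$\big(r^{-k}\Delta x,\ \ r^{-2k}(\Delta t+\langle My_0,\Delta x\rangle)\big).$$
It follows that the balls of radius $\delta_1=r^{2k}/(3L^2)$ about $c_\pm$ lie in $\Phi(\mathcal K)\subseteq\mathcal P$.

For either sign, write $c_\pm=(y,s)\in\mathcal K$ and put
$$t^*=\frac{s}{1+\eta\|y\|^2},\qquad\mu=1+\eta t^*>0,\qquad p_\pm^*=(\mu y,t^*).$$
Then
$$\Gamma_{c_\pm}(p_\pm^*)=0,\qquad Hp_\pm^*+f=\mu\nabla\Gamma_{c_\pm},$$
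$$\|p_\pm^*-c_\pm\|\le\eta|s|\big(\|y\|+\|y\|^2\big)\le24L^4\eta=\delta_1.$$
Thus $p_\pm^*$ lies in $\mathcal X_\pm$ and solves the AVI there.

The $x$-parts of the two solutions are at least $2r^k-2\delta_1\ge r^k$ apart. On one of the two instances, the error in the $H_s$-norm is therefore at least $r^k/2$.

The unconstrained solution is $(0,-1/\eta)$, and $p_\pm^*\in\mathcal K$. Hence both instances satisfy
$$R^2\le4L^2+\eta\,(4L^2+1/\eta)^2\le5/\eta,$$
so $R\le19L^3r^{-k}$. The relative error is at least $r^{2k}/(38L^3)$. Since $L$ and $1/r$ are $(2d)^{O(1)}$, this proves (11). ∎
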